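# Oracle-Optimal Online Non-Convex Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Online regression is the subroutine behind many reductions from sequential decision making to supervised learning. For a non-convex model with $d$ parameters, the square loss permits cumulative error of order $d\log T$, but the general algorithms that attain it enumerate the parameter space. With an offline oracle that minimizes the training loss plus a linear term, the best known general guarantee has been $\sqrt T$. We determine what this oracle can achieve. If the model is $\alpha$-Hölder smooth in its parameters, the optimal online estimation error with polynomially many oracle calls is $T^{1/(1+\alpha)}$, up to factors polynomial in $d$ and $\log T$. The optimal regret for realizable contextual bandits with adversarial contexts is $T^{(2+\alpha)/(2+2\alpha)}$. Both rates are attained by a new algorithm, *Follow the Near-Leaders* (FTNL), and no learner making $2^{o(d)}$ calls can improve them. Against adversarial labels, FTNL has regret $T^{2/(2+\alpha)}$, which is below $\sqrt T$ for every $\alpha>2$.

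## 1 Introduction

Large non-convex models are routinely fitted to fixed datasets, while many applications require predictions on inputs that arrive adaptively. In contextual bandits, for example, the regret is governed by the cumulative squared error of an online regression algorithm [12]. It is therefore important to know how well an offline training routine can be turned into an online predictor.

An unmodified optimization oracle is not enough [16]. Agarwal, Gonen and Hazan [1] showed that sublinear regret becomes possible once the learner may add a *linear tilt* to the training loss, and they called for a finer study of the rates in this model. Suggala and Netrapalli [20] then proved that Follow the Perturbed Leader (FTPL) has regret $\mathrm{poly}(d)\sqrt T$, whose dependence on $T$ is optimal for general Lipschitz losses.

Regression is left unresolved by these results. Exponential weights has logarithmic regret for the square loss, however non-convex the model is. The gap between $\log T$ and $\sqrt T$ becomes a gap between $\sqrt T$ and $T^{3/4}$ in contextual bandits. Can a tilted oracle give fast rates, and if so, how fast?

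**Contributions.** We answer this question for online estimation and contextual bandits at every smoothness level $\alpha>0$.

- **Conceptual:** It suffices to compete with each parameter from the moment it nearly minimizes the tilted loss. Under a random tilt of size about $\rho^{-2}$, these *near-leaders* occupy a constant expected number of cells of diameter $\rho$.
- **Methodological:** FTNL finds these cells with the oracle and starts a linear forecaster in each. It tolerates a constant additive oracle error and adaptive environments.
- **Theoretical:** We prove matching upper and lower bounds for estimation and for bandits. For adversarial labels we improve on $\sqrt T$ when $\alpha>2$, but we do not determine the exponent when $\alpha\ne1$.

| Criterion | Unlimited calls | Via FTPL ($\alpha\ge1$) | FTNL | Oracle lower bound |
|---|---|---|---|---|
| Estimation error | $\log T$ | $T^{1/2}$ | $T^{1/(1+\alpha)}$ | $T^{1/(1+\alpha)}$ |
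| Bandit regret | $T^{1/2}$ | $T^{3/4}$ | $T^{(2+\alpha)/(2+2\alpha)}$ | $T^{(2+\alpha)/(2+2\alpha)}$ |
| Adversarial regret | $\log T$ | $T^{1/2}$ | $T^{2/(2+\alpha)}$ | $T^{1/(1+\alpha)}$ |

**Table 1: Overview of the results** (Theorems 6.3 and 6.4, Corollary 6.5). Factors polynomial in $d$ are omitted, as are logarithms that multiply powers of $T$.

## 2 Related Work

**Online non-convex learning with an offline oracle.** Hazan and Koren [16] proved an exponential separation between online and statistical learning for the untilted oracle. Their upper bound aggregates past leaders. With tilts, FTPL [17] has regret $T^{2/3}$ by [1] and $\sqrt T$ by [20]. Charikar, Pabbaraju and Tewari [7] interpolate between $\sqrt T$ and $\log T$ as the losses become strongly convex in the parameter. Our rates require no convexity in the parameter. They use its smoothness and the curvature of the loss in the prediction.

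**Online estimation from offline estimation.** Foster and Rakhlin [12] reduce contextual bandits to online regression, and offline regression suffices when the contexts are i.i.d. [19]. Foster, Han, Qian and Rakhlin [11] ask whether offline estimators can be converted efficiently into online ones, and rule out a general conversion. Other oracle-efficient methods restrict the inputs to be stochastic or smoothed [5, 22], or require a separated class [4, 21]. We allow arbitrary inputs and compute the price of conversion from the smoothness of the model.

**Perturbation and aggregation.** The principle that random linear terms leave few near-optimal solutions is familiar in discrete optimization, from the isolation lemma and from winner-gap bounds [3]. Our continuous version uses Minty's change of variables for monotone operators [18]. We also use the Vovk–Azoury–Warmuth forecaster [2, 23], the sleeping-experts update [8, 13], and a union bound over transcripts as in adaptive data analysis [10]. The lower bound combines hidden experts, in the spirit of [16], with nested convex layers of the kind that arise in peeling a grid [15].

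## 3 Preliminaries

Let $\Theta\subseteq[-1,1]^d$ be nonempty and compact, let $\mathcal X$ be an input space, and let $f:[-1,1]^d\times\mathcal X\to[-1,1]$ be the model. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced operator norm. The horizon $T\ge2$ is known.

### 3.1 Online Regression with a Smooth Model

In round $t$, the environment reveals $x_t$, the learner predicts any $\hat y_t\in[-1,1]$, and the environment reveals $y_t\in[-1,1]$. The environment may be randomized and may react to the learner's outputs. It does not see the learner's coins or oracle calls.

Let $\mu_t$ be the conditional mean of $y_t$ given the learner's coins and the interaction up to $\hat y_t$. Put
$$f_t(\theta)=f(\theta,x_t),\qquad \ell_t(\theta)=(f_t(\theta)-y_t)^2,\qquad \mathcal L_t=\sum_{i\le t}\ell_i .$$
The estimation error, approximation error and regret are
$$\mathrm{Est}_T=\sum_{t=1}^T(\hat y_t-\mu_t)^2,\qquad \mathrm{App}_T=\min_{\theta\in\Theta}\sum_{t=1}^T(f_t(\theta)-\mu_t)^2,\qquad \mathrm{Reg}_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\Theta}\mathcal L_T(\theta).$$
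The environment is *well specified* if $\mu_t=f_t(\theta^*)$ for all $t$ and a fixed $\theta^*\in\Theta$. In that case $\mathrm{App}_T=0$ and $\mathbb E\,\mathrm{Reg}_T\ge\mathbb E\,\mathrm{Est}_T$.

**Assumption 3.1.** Let $\alpha>0$, $k=\lceil\alpha\rceil-1$ and $L\ge1$. For every $x$, the function $f(\cdot,x)$ is $k$ times continuously differentiable, with $\|D^jf\|\le L$ for $1\le j\le k$ and
$$\|D^kf(\theta,x)-D^kf(\theta',x)\|\le L|\theta-\theta'|^{\alpha-k}.$$

Thus $\alpha=1$ describes Lipschitz models, and $\alpha=2$ describes models with Lipschitz gradients. By the chain rule, a fixed-depth $\tanh$ network with bounded inputs satisfies the assumption for each fixed $\alpha$, with $L$ polynomial in $d$.

Let $p_{c,t}$ be the degree-$k$ Taylor polynomial of $f_t$ at $c$. The assumption gives
$$|f_t(\theta)-p_{c,t}(\theta)|\le L|\theta-c|^\alpha,\qquad |f_t(\theta)-f_t(\theta')|\le L|\theta-\theta'|^{\min\{\alpha,1\}}.\tag{1}$$

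### 3.2 Oracle Model

The learner knows $d,\alpha,L$ and accesses the model through two oracles, as in [1].

- The **evaluation oracle** returns $f(\theta,x)$ and, when $k\ge1$, its derivatives in $\theta$ up to order $k$.
- The **tilted oracle** takes $v\in\mathbb R^d$ and returns a minimizer of $\mathcal L_t(\theta)-\langle v,\theta\rangle$ over $\Theta$, up to additive error $1$.

Our lower bound also allows a **strong oracle**. It takes arbitrary inputs $x'_1,\dots,x'_l$, a continuous $F:\mathbb R^l\to\mathbb R$ and a vector $v$, and returns an exact minimizer over $\Theta$ of
$$F\big(f(\theta,x_1'),\dots,f(\theta,x_l')\big)-\langle v,\theta\rangle .$$
This covers reweighted examples, invented labels and other losses. The learner does not control how ties are broken.

### 3.3 Contextual Bandits

The learner sees an adversarial context $x_t$, picks one of $A\le T$ actions $a_t$, and observes a reward in $[-1,1]$ with conditional mean $f(\theta^*,(x_t,a_t))$. The environment sees only the actions. The regret is
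$$\mathrm{Reg}^{\rm CB}_T=\sum_{t=1}^T\Big(\max_a f(\theta^*,(x_t,a))-f(\theta^*,(x_t,a_t))\Big).$$

## 4 A Near-Leader Lens on Tilted Optimization

The analysis of FTPL charges the learner whenever the tilted minimizer moves. We instead track the parameters that could soon become the minimizer. For a tilt $\sigma$ and a band height $h$, define
$$g_t(\theta)=\langle\sigma,\theta\rangle-\mathcal L_t(\theta),\qquad \varphi_t(\sigma)=\max_{\theta\in\Theta}g_t(\theta),\qquad \Lambda_t(\sigma)=\{\theta\in\Theta:g_t(\theta)\ge\varphi_t(\sigma)-h\}.$$
The elements of $\Lambda_t(\sigma)$ are the near-leaders.

**Near-leaders control all parameters.** In the next lemma, $a_t$ is a charge to the learner, such as its loss less an allowance for approximation.

**Lemma 4.1.** *Let $h\ge5$, $\sigma\in[-s,s]^d$ and $a_1,\dots,a_T\le5$. Suppose that*
$$\sum_{i=t+1}^{t'}\big(a_i-\ell_i(\theta)\big)\le h-5\qquad\text{whenever }0\le t<t'\le T\text{ and }\theta\in\Lambda_t(\sigma).\tag{2}$$
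*Then $\sum_{t=1}^T(a_t-\ell_t(\theta))\le2ds+h$ for every $\theta\in\Theta$.*

A parameter must enter the band before it can push the tilted regret through the top of the band. From then on, (2) prevents it from doing so (Appendix B.1). The bound does not depend on how often the leader changes.

**Near-leaders occupy few cells.** For a convex function $\varphi$, the $\epsilon$-subdifferential is
$$\partial_\epsilon\varphi(\sigma)=\{z:\varphi(\sigma')\ge\varphi(\sigma)+\langle z,\sigma'-\sigma\rangle-\epsilon\ \text{ for all }\sigma'\}.$$
The set $\partial_h\varphi_t(\sigma)$ is convex and contains $\Lambda_t(\sigma)$. The *cells* of the grid with width $w$ and shift $u$ are the cubes $v+[0,w]^d$ with $v\in u+w\mathbb Z^d$.

**Lemma 4.2.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz for the $\ell_1$ norm. Draw $\sigma\in[-s,s]^d$ and $u\in[0,w)^d$ uniformly and independently. The expected number of cells within $\ell_\infty$ distance $\eta$ of $\partial_\epsilon\varphi(\sigma)$ is at most*
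$$\Big(1+\frac{2\eta+\sqrt{8\epsilon/s}}{w}\Big)^d.$$

The proof is a volume computation (Appendix B.2). The two lemmas show that, for an additive cost of about $w^{-2}$, the learner only needs to solve local problems on a few cells of width $w$.

## 5 Follow the Near-Leaders

FTNL takes a radius $\rho\in[1/(LT),1]$ and a confidence level $\delta\in(0,1)$. These determine the cell width $w$, the band height $h$, the tilt scale $s$ and a number of copies $J$, as specified in Appendix A.1.

### 5.1 Listing the Cells

The tilted oracle cannot optimize within a prescribed cell. It can, however, certify that a box contains no near-leader, through an extra tilt that separates the two. The routine LIST searches for such certificates by gradient descent. It subdivides the cube one coordinate at a time, discards the certified boxes, and gives up if more than $6T$ boxes remain (Appendix A.2).

### 5.2 Local Forecasters and Aggregation

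For each listed cell, FTNL picks a nearby center $c$ and starts an *expert*. The expert runs the Vovk–Azoury–Warmuth forecaster on the Taylor features $(\partial^\nu f_t(c)/\nu!)_{|\nu|\le k}$ and clips its predictions to $[-1,1]$. It enters a pool with weight one. The pool is combined by exponential weights.

### 5.3 The Full Procedure

An adaptive environment might learn a single tilt and create many near-leaders for it. FTNL therefore keeps $J$ independent tilts and rounds its predictions, so that the transcript is too short to compromise all of them.

**Algorithm 1: FTNL**

1. Draw independent pairs $(\sigma_j,u_j)$, $j\le J$, uniformly from $[-s,s]^d\times[0,w)^d$.
2. For $t=1,\dots,T$:
   1. For every $j$, run LIST on $(\mathcal L_{t-1},\sigma_j,u_j)$. For each returned cell, add a fresh expert $e$ with weight $\omega_e=1$.
   2. Observe $x_t$ and collect the experts' predictions $z_{e,t}$.
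   3. Set $z_t=\sum_e\omega_ez_{e,t}/\sum_e\omega_e$, or $z_t=0$ if the pool is empty. Let $\hat y_t$ be a nearest multiple of $1/T$.
   4. Observe $y_t$ and multiply each $\omega_e$ by $\exp\big(\tfrac18[(z_t-y_t)^2-(z_{e,t}-y_t)^2]\big)$.

## 6 Theoretical Analysis

We first verify the two subroutines and combine them with Lemma 4.1. We then prove the matching lower bound and carry both results over to bandits. Assumption 3.1 is in force throughout.

### 6.1 Guarantees for the Subroutines

**Lemma 6.1.** *For fixed $\alpha$, FTNL uses $\mathrm{poly}(d,L,T,\log(1/\delta))$ oracle calls and arithmetic operations. With probability at least $1-\delta/2$, there is one index $j$ such that, for all $0\le t<T$, the cells returned on $(\mathcal L_t,\sigma_j,u_j)$ cover $\Lambda_t(\sigma_j)$.*

*Proof sketch.* Every surviving box is close to $\partial_{2h}\varphi_t(\sigma_j)$. By Lemma 4.2, on any fixed data sequence each copy stays within its budget with probability at least $1/2$. A union bound over transcripts handles adaptivity (Appendix B.3).

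**Lemma 6.2.** *Let $\beta_0$ be as in Appendix A.1. If an expert with center $c$ makes its first prediction in round $t+1$, then for all $t<t'\le T$ and all $\theta$ with $|\theta-c|\le1$,*
$$\sum_{i=t+1}^{t'}(\hat y_i-y_i)^2\le\sum_{i=t+1}^{t'}(p_{c,i}(\theta)-y_i)^2+\beta_0 .$$

The constant $\beta_0$ is logarithmic in $T$, because a Taylor polynomial is linear in its features and the pool has polynomial size (Appendix B.4).

### 6.2 Estimation and Regret Bounds for FTNL

Write $\Psi=C_\alpha\,d^{\,4+\max\{1,k\}}\log(dLT/\delta)$, where $C_\alpha$ is a large enough constant depending only on $\alpha$.

**Theorem 6.3.** *Against every environment, with probability at least $1-\delta$, FTNL satisfies*
$$\mathrm{Est}_T\le18\,\mathrm{App}_T+\frac{\Psi}{\rho^2}+6TL^2\rho^{2\alpha},\qquad \mathrm{Reg}_T\le\frac{\Psi}{\rho^2}+5TL\rho^\alpha .$$
*In particular:*

*(a) The choice $\rho=(L^2T)^{-1/(2+2\alpha)}$ gives $\mathrm{Est}_T\le18\,\mathrm{App}_T+(\Psi+6)(L^2T)^{1/(1+\alpha)}$.*

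*(b) The choice $\rho=(LT)^{-1/(2+\alpha)}$ gives $\mathrm{Reg}_T\le(\Psi+5)(LT)^{2/(2+\alpha)}$.*

*Proof sketch.* Lemmas 6.1 and 6.2 verify (2) up to the Taylor error. This error is subtracted from the charge $a_t$, so it does not widen the band. It costs $O(L\rho^\alpha)$ per round in regret and only $O(L^2\rho^{2\alpha})$ per round in estimation (Appendix B.5).

For models with Lipschitz gradients, the well-specified estimation error drops from $\sqrt T$ to $T^{1/3}$. For the $\tanh$ networks of Section 3.1, part (b) gives adversarial regret $\mathrm{poly}(d)\,T^\epsilon$ with polynomially many calls, for each fixed $\epsilon>0$.

### 6.3 A Matching Oracle Lower Bound

**Theorem 6.4.** *For each $\alpha>0$ there are constants $c_\alpha>0$ and $T_\alpha$ with the following property. Let $T\ge T_\alpha$, $1\le L\le T^{\alpha/2}$, $m\ge1$ and $2^{\lfloor d/2\rfloor}\ge16Tm$. Consider any randomized learner that makes at most $m$ calls to the evaluation and strong oracles. There exist a model on $\Theta=[-1,1]^d$ satisfying Assumption 3.1, a tie-breaking rule, and a well-specified environment with inputs fixed in advance, such that*
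$$\mathbb E\,\mathrm{Reg}_T\ \ge\ \mathbb E\,\mathrm{Est}_T\ \ge\ c_\alpha(L^2T)^{1/(1+\alpha)}.$$

*Proof sketch.* We place bumps of radius $r$ on about $r^{-2}$ nested layers. Each layer lies in the convex hull of the previous one, so no linear tilt exposes it early. Secret rotations hide it from the evaluation oracle. Each layer then forces the learner to estimate a fresh signal of size about $Lr^\alpha$, which takes $L^{-2}r^{-2\alpha}$ rounds and costs a constant (Appendix B.6).

For any budget $m=\mathrm{poly}(d,T)$, the hypothesis holds with $d=O(\log T)$. Hence no such learner achieves $\mathrm{poly}(d)\,T^\gamma$ with $\gamma<1/(1+\alpha)$. On the same instances, exponential weights with unlimited calls has expected error $O(\log^2T)$. The dependence on $L$ in Theorem 6.3(a) is also optimal, up to the point $L=T^{\alpha/2}$ where the rate becomes linear.

### 6.4 Regret Bounds for Contextual Bandits

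**Corollary 6.5.** *SquareCB [12], run with FTNL tuned as in Theorem 6.3(a) with $\delta=1/T$, satisfies*
$$\mathbb E\,\mathrm{Reg}_T^{\rm CB}=O\Big(\sqrt{A\Psi}\;L^{\frac1{1+\alpha}}\,T^{\frac{2+\alpha}{2+2\alpha}}\Big).$$
*Under the hypotheses of Theorem 6.4, every learner has expected regret at least $c'_\alpha L^{\frac1{1+\alpha}}T^{\frac{2+\alpha}{2+2\alpha}}$ on some two-action instance, where $c'_\alpha>0$.*

The optimal oracle-efficient rate is thus $T^{3/4}$ for Lipschitz models and $T^{2/3}$ for models with Lipschitz gradients. It approaches $\sqrt T$ as the smoothness grows. The proof is in Appendix B.7.

## 7 Discussion

A linear tilt localizes the parameter to scale $\rho$ at a cost of about $\rho^{-2}$, and our lower bound shows that this cost is unavoidable. The resulting exponent $1/(1+\alpha)$ equals the statistical exponent for $\alpha$-Hölder regression in two variables, although the model is parametric.

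Several questions remain. For adversarial labels, our lower bound matches FTPL at $\alpha=1$. For $\alpha>1$ we only place the exponent between $1/(1+\alpha)$ and $\min\{1/2,\,2/(2+\alpha)\}$. The lower bound concerns black-box models and does not exclude faster methods for a particular architecture. It also does not cover oracles that accept box constraints or quadratic penalties on $\theta$. Finally, the polynomial factors in FTNL are large, and we have not tried to optimize them.

# Supplementary Materials

Appendix A specifies the parameters of FTNL and the routine LIST. Appendix B proves the statements of the main text in order.

## A Details of the Algorithm

### A.1 Parameters

Set
$$w=\frac{\rho}{3\sqrt d},\qquad \iota=\min\{w,\,(LT)^{-1/\min\{\alpha,1\}}\}.$$
Fix a regular grid $G\subset[-1,1]^d$ such that every point of the cube is within Euclidean distance $\iota$ of $G$, with $\log|G|=O_\alpha(d\log(dLT))$. This grid is never enumerated. The center of a listed cell is any $c\in G$ within distance $\iota$ of the cell.

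Suppose that $\theta\in\Theta$ lies in that cell and that $\theta'\in G$ is nearest to $\theta$. Since $\sqrt d\,w+2\iota\le\rho$, (1) gives
$$|\theta-c|\le\rho,\qquad|\theta'-c|\le\rho,\qquad|f_t(\theta)-f_t(\theta')|\le1/T\ \text{ for all }t.\tag{3}$$
The last inequality holds for every $\theta\in\Theta$. The remaining parameters are
$$K=\binom{d+k}{k},\qquad J=\big\lceil T\log_2(2T+1)+\log_2(2/\delta)\big\rceil,$$
$$\beta_0=K+K\log(1+TL^2)+8\log(6JT^2)+2,\qquad \beta_1=4\log(12|G|^2T^2/\delta),$$
$$h=\beta_0+2\beta_1+9,\qquad s=\frac{64d^2h}{w^2},\qquad M=\frac{8dh}{w},\qquad n_0=\lceil4dM^2\rceil .$$
Then $h=O_\alpha(d^{\max\{1,k\}}\log(dLT/\delta))$ and
$$B:=2ds+h\le1153\,d^4h/\rho^2.\tag{4}$$

### A.2 The Routine LIST

Fix $(\mathcal L_t,\sigma,u)$, and let $\theta_0$ be the oracle's answer for the tilt $\sigma$.

**Testing a box $Q\subseteq[-1,1]^d$.** Start from $v_1=0$. For $i=1,\dots,n_0$:

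1. Let $\theta_i$ be the oracle's answer for the tilt $\sigma+v_i$, and let $q_i$ minimize $\langle v_i,\cdot\rangle$ over $Q$.
2. Reject $Q$ if $g_t(\theta_i)+\langle v_i,\theta_i-q_i\rangle<g_t(\theta_0)-h-1$.
3. Let $v_{i+1}$ be the Euclidean projection of $v_i-\frac{M}{2\sqrt{dn_0}}(\theta_i-q_i)$ onto $\{|v|\le M\}$.

Accept $Q$ if it is never rejected.

**Subdivision.** A box of depth $l$ is specified by grid intervals $I_1,\dots,I_l$ for the first $l$ coordinates. It is the set $(I_1\times\dots\times I_l\times\mathbb R^{d-l})\cap[-1,1]^d$, when this is nonempty. Begin with the whole cube, accepted at depth $0$. For $l=1,\dots,d$, test all children of the accepted boxes of depth $l-1$. If more than $6T$ boxes are accepted at any depth, return the empty list. Otherwise return the cells that correspond to the accepted boxes of depth $d$.

## B Proofs

### B.1 Proof of Lemma 4.1

Define
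$$S_t(\theta)=g_t(\theta)+\sum_{i\le t}a_i,\qquad\Gamma=\max_{\theta\in\Theta}\langle\sigma,\theta\rangle .$$
Then $S_0\le\Gamma$. Also $S_t-S_{t-1}\le5$, because the losses are nonnegative. We claim that $S_t\le\Gamma+h$ on $\Theta$ for all $t$.

Otherwise, let $t'$ be the first time at which $S_{t'}(\theta)>\Gamma+h$ for some $\theta$. Fix this $\theta$, and let $t$ be the first time with $S_t(\theta)\ge\Gamma$. Then $S_t(\theta)\le\Gamma+5$, so $t<t'$. By the minimality of $t'$,
$$\max_\Theta S_t\le\Gamma+h\le S_t(\theta)+h .$$
Since $S_t-g_t$ is constant on $\Theta$, this means that $\theta\in\Lambda_t(\sigma)$. Now (2) gives $S_{t'}(\theta)\le S_t(\theta)+h-5\le\Gamma+h$, a contradiction.

It follows that, for every $\theta\in\Theta$,
$$\sum_{t\le T}(a_t-\ell_t(\theta))=S_T(\theta)-\langle\sigma,\theta\rangle\le\Gamma+h-\langle\sigma,\theta\rangle\le2ds+h.\qquad\blacksquare$$

### B.2 Proof of Lemma 4.2

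Write $C(\sigma)=\partial_\epsilon\varphi(\sigma)$. This set is nonempty and convex, and its graph is closed. Taking $\sigma'=\sigma+\lambda e_i$ with $\lambda\to\pm\infty$ in the definition shows that $C(\sigma)\subseteq[-1,1]^d$. Adding two defining inequalities gives
$$\langle z-z',\sigma-\sigma'\rangle\ge-2\epsilon\qquad\text{for }z\in C(\sigma),\ z'\in C(\sigma').\tag{5}$$

**Volumes of projections.** Let $U\subseteq[d]$ have size $l\ge1$, and let $\pi_U$ be the coordinate projection. Fix the coordinates of $\sigma$ outside $U$, and consider the compact set
$$W=\{(\sigma_U,z_U):\sigma_U\in[-s,s]^U,\ z\in C(\sigma)\}\subset\mathbb R^{2l}.$$
The shear $(\sigma_U,z_U)\mapsto(\sigma_U+sz_U,z_U)$ preserves volume, and on $W$ its first component lies in $[-2s,2s]^U$.

If two points of $W$ have the same first component after the shear, then $\sigma_U-\sigma'_U=-s(z_U-z'_U)$. By (5), $s|z_U-z_U'|^2\le2\epsilon$. Each fiber of the sheared set therefore fits in a cube of side $\sqrt{2\epsilon/s}$, and so
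$$\mathrm{vol}(W)\le(4s)^l(2\epsilon/s)^{l/2}.$$
Dividing by $(2s)^l$ and averaging over the other coordinates of $\sigma$ gives
$$\mathbb E\,\mathrm{vol}_l\big(\pi_UC(\sigma)\big)\le(8\epsilon/s)^{l/2}.\tag{6}$$

**Counting cells.** Adding a segment $[0,a]e_i$ to a compact convex set lengthens each nonempty fiber in direction $e_i$ by $a$. By induction over the coordinates,
$$\mathrm{vol}(C+[0,a]^d)=\sum_{U\subseteq[d]}a^{d-|U|}\,\mathrm{vol}_{|U|}(\pi_UC),$$
with the convention $\mathrm{vol}_0=1$.

The cell $v+[0,w]^d$ is within $\ell_\infty$ distance $\eta$ of $C$ exactly when $v\in C+[-w-\eta,\eta]^d$. On average over $u$, the number of points of $u+w\mathbb Z^d$ in this set is its volume divided by $w^d$. Taking $a=w+2\eta$ and using (6), the expected count is at most
$$w^{-d}\sum_{U\subseteq[d]}(w+2\eta)^{d-|U|}(8\epsilon/s)^{|U|/2}=w^{-d}\big(w+2\eta+\sqrt{8\epsilon/s}\big)^d.\qquad\blacksquare$$

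### B.3 Proof of Lemma 6.1

**A box containing a near-leader is accepted.** Let $\theta\in Q\cap\Lambda_t(\sigma)$. The oracle guarantee and the choice of $q_i$ give
$$g_t(\theta_i)+\langle v_i,\theta_i\rangle\ge g_t(\theta)+\langle v_i,\theta\rangle-1\ge\varphi_t(\sigma)-h-1+\langle v_i,q_i\rangle .$$
Since $\varphi_t(\sigma)\ge g_t(\theta_0)$, no step rejects $Q$.

**An accepted box is close to the subdifferential.** Let $\bar\theta$, $\bar q$ and $\bar g$ be the averages of $\theta_i$, $q_i$ and $g_t(\theta_i)$ over $1\le i\le n_0$. The $v_i$ are the iterates of online gradient descent for the linear losses $\langle\cdot,\theta_i-q_i\rangle$, whose gradients have norm at most $2\sqrt d$. With step size $\lambda$ and $v_1=0$, the regret on the ball of radius $M$ is at most $M^2/(2\lambda)+2\lambda dn_0$ (see [14]). For our step size this equals $2M\sqrt{dn_0}\le n_0$. Hence
$$\frac1{n_0}\sum_i\langle v_i,\theta_i-q_i\rangle\le-M|\bar\theta-\bar q|+1 .$$
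Average the inequalities that prevented rejection, and use $g_t(\theta_0)\ge\varphi_t(\sigma)-1$. This gives
$$\bar g-M|\bar\theta-\bar q|\ge\varphi_t(\sigma)-h-3\ge\varphi_t(\sigma)-2h .$$
As $\bar g\le\varphi_t(\sigma)$, we obtain $|\bar\theta-\bar q|\le2h/M=w/(4d)$. We also obtain $\bar g\ge\varphi_t(\sigma)-2h$, so for every $\sigma'$,
$$\varphi_t(\sigma')\ge\bar g+\langle\sigma'-\sigma,\bar\theta\rangle\ge\varphi_t(\sigma)+\langle\sigma'-\sigma,\bar\theta\rangle-2h .$$
Thus $\bar\theta\in\partial_{2h}\varphi_t(\sigma)$, and the point $\bar q\in Q$ is within $w/(4d)$ of this set.

Let $N_t$ be the number of cells within $\ell_\infty$ distance $w/(4d)$ of $\partial_{2h}\varphi_t(\sigma)$. The intervals specifying an accepted box extend to a cell that contains $\bar q$. Distinct boxes of one depth extend to distinct cells. So at most $N_t$ boxes are accepted at each depth. If $N_t\le6T$, then LIST does not give up, and its output covers $\Lambda_t(\sigma)$. This holds for any valid oracle answers.

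**Some copy succeeds.** Fix a data sequence. Each $\varphi_t$ is convex and $1$-Lipschitz for the $\ell_1$ norm. Apply Lemma 4.2 with $\epsilon=2h$ and $\eta=w/(4d)$. Since $\sqrt{16h/s}=w/(2d)$,
$$\mathbb EN_t\le(1+1/d)^d<3 .$$
By Markov's inequality and a union bound over $t$, a given copy has $\max_{t<T}N_t>6T$ with probability at most $1/2$. This event depends only on the data and on the pair $(\sigma_j,u_j)$. All copies therefore fail with probability at most $2^{-J}$.

Now condition on the environment's random seed, which is independent of the pairs. The data are then a function of the predictions, so at most $(2T+1)^T$ data sequences can occur. The probability that all copies fail on at least one of them is at most $(2T+1)^T2^{-J}\le\delta/2$.

**Cost.** A box has at most $2/w+2$ children. Each of the $JT$ runs of LIST therefore makes at most $1+6Td(2/w+2)n_0$ tilted calls, each followed by at most $T$ evaluations. The pool holds at most $6JT^2$ linear forecasters of dimension $K$. For fixed $\alpha$, all these quantities are polynomial in $d,L,T,\log(1/\delta)$. $\blacksquare$

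### B.4 Proof of Lemma 6.2

We use the following guarantee [6, Theorem 11.8]. On $n$ rounds with labels in $[-1,1]$ and features in $\mathbb R^K$ of norm at most $X$, the Vovk–Azoury–Warmuth forecaster has square-loss regret at most
$$|v|^2+K\log(1+nX^2/K)$$
against every $v\in\mathbb R^K$.

Our features have entries bounded by $L$, so we may take $X^2=KL^2$. The vector $v=((\theta-c)^\nu)_{|\nu|\le k}$ satisfies $|v|^2\le K$ and predicts $p_{c,i}(\theta)$. Clipping cannot increase the loss. The expert's regret against $p_{c,i}(\theta)$ is thus at most $K+K\log(1+TL^2)$.

For $|y|\le1$, the function $z\mapsto\exp(-(z-y)^2/8)$ is concave on $[-1,1]$. By Jensen's inequality, the weight update does not increase the total weight. Each new expert adds one to this total, so every weight stays at most $6JT^2$. Taking logarithms shows that the regret of $(z_i)$ against any expert, counted from its entry, is at most $8\log(6JT^2)$.

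The square loss is $4$-Lipschitz on $[-1,1]$, so rounding costs at most $2/T$ per round. The three bounds sum to at most $\beta_0$. $\blacksquare$

### B.5 Proof of Theorem 6.3

Put $\zeta=L\rho^\alpha$. Work on the event of Lemma 6.1, and let $\sigma$ be the tilt of a successful copy.

Fix $\theta\in\Lambda_t(\sigma)$, a nearest grid point $\theta'\in G$, and an interval $I=\{t+1,\dots,t'\}$. Some expert starts in round $t+1$ with a center $c$ that satisfies (3). By (1), $p_{c,i}$ differs from $f_i$ by at most $\zeta$ at both $\theta$ and $\theta'$.

**Regret.** If $\zeta>1$, the claim follows from $\mathrm{Reg}_T\le4T$. Otherwise,
$$(p_{c,i}(\theta)-y_i)^2\le\ell_i(\theta)+4\zeta+\zeta^2\le\ell_i(\theta)+5\zeta .$$
Set $a_i=(\hat y_i-y_i)^2-5\zeta$. Lemma 6.2 gives $\sum_{i\in I}(a_i-\ell_i(\theta))\le\beta_0\le h-5$. Lemma 4.1 then yields $\mathrm{Reg}_T\le B+5T\zeta$, and (4) gives the stated bound.

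**Concentration.** Call a sequence $\mathbf u=(u_i)$ predictable if each $u_i$ is determined before $y_i$ is revealed. Define
$$D_I(\mathbf u)=\sum_{i\in I}(u_i-\mu_i)^2,\qquad X_I(\mathbf u)=\sum_{i\in I}\big[(u_i-y_i)^2-(\mu_i-y_i)^2\big].$$
Then $X_I=D_I-2Y_I$, where $Y_I=\sum_{i\in I}(y_i-\mu_i)(u_i-\mu_i)$. Applying Hoeffding's lemma conditionally in each round gives
$$\mathbb E\exp(\pm Y_I/2-D_I/8)\le1 .$$
Therefore, except with probability $2e^{-\beta_1/4}$,
$$\tfrac12D_I(\mathbf u)-\beta_1\le X_I(\mathbf u)\le\tfrac32D_I(\mathbf u)+\beta_1.\tag{7}$$
Apply this to all intervals and to the sequences $(\hat y_i)$, $(f_i(\vartheta))$ and $(p_{c',i}(\vartheta))$ with $c',\vartheta\in G$. There are at most $3|G|^2T^2$ cases. By the choice of $\beta_1$, they all hold with probability at least $1-\delta/2$. We now work on this event as well.

**Estimation.** Abbreviate $\mathbf p=(p_{c,i}(\theta'))$, $\mathbf f'=(f_i(\theta'))$ and $\mathbf f=(f_i(\theta))$. Lemma 6.2 and (7) give
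$$\tfrac12D_I(\hat{\mathbf y})\le X_I(\hat{\mathbf y})+\beta_1\le X_I(\mathbf p)+\beta_0+\beta_1\le\tfrac32D_I(\mathbf p)+\beta_0+2\beta_1 .$$
The Taylor bound, (7) and (3) give, respectively,
$$D_I(\mathbf p)\le2D_I(\mathbf f')+2\zeta^2|I|,\qquad D_I(\mathbf f')\le2X_I(\mathbf f')+2\beta_1,\qquad X_I(\mathbf f')\le X_I(\mathbf f)+4 .$$
Substituting these and dividing by $6$, we find
$$\tfrac1{12}D_I(\hat{\mathbf y})-\tfrac12\zeta^2|I|-X_I(\mathbf f)\le\frac{\beta_0+8\beta_1}{6}+4\le h-5 .$$
This is condition (2) for the charges
$$a_i=(\mu_i-y_i)^2+\tfrac1{12}(\hat y_i-\mu_i)^2-\tfrac12\zeta^2\le5 .$$
The algorithm does not need to know these charges. By Lemma 4.1, for every $\theta\in\Theta$,
$$\tfrac1{12}\mathrm{Est}_T\le B+\tfrac12T\zeta^2+X_{[T]}\big((f_i(\theta))_i\big).$$

Finally, let $\theta$ attain $\mathrm{App}_T$. Moving to its nearest grid point changes each of $X_{[T]}$ and $D_{[T]}$ by at most $4$. By (7), the last term above is therefore at most $\frac32\mathrm{App}_T+\beta_1+10$. Hence
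$$\mathrm{Est}_T\le18\,\mathrm{App}_T+12(B+\beta_1+10)+6T\zeta^2 .$$
Together with (4), this proves the stated bound. Both choices of $\rho$ lie in $[1/(LT),1]$, and (a) and (b) follow by substitution. $\blacksquare$

### B.6 Proof of Theorem 6.4

We construct a random instance and bound the average error. Some fixed instance then has at least this error. Let
$$n=\big\lfloor c(L^2T)^{1/(1+\alpha)}\big\rfloor,\qquad\tau=\lfloor T/n\rfloor,\qquad\varepsilon=\frac1{4\sqrt\tau},\qquad q=\lceil4\sqrt n\rceil,\qquad r=\frac1{5q},$$
where $c\in(0,1]$ depends only on $\alpha$ and is chosen below. For $T\ge T_\alpha$, the bounds on $L$ give $1\le n\le T$.

**Nested layers.** Let $d'=\lfloor d/2\rfloor$, and identify the first $2d'$ coordinates with $\mathbb C^{d'}$. If $d$ is odd, all centers below have last coordinate zero. For a radius $R$ and a *key* $\kappa\in\{0,1\}^{d'}$, define the product of regular $q$-gons
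$$Z(R,\kappa)=\prod_{a=1}^{d'}\big\{Re^{\mathrm i\pi(2l+\kappa_a)/q}:0\le l<q\big\}.$$
Set $R_j=\frac12\cos(\pi/q)^{j-1}$ for $1\le j\le n$. Since
$$\cos(\pi/q)^n\ge1-\frac{n\pi^2}{2q^2}>\frac12,$$
all these radii lie in $[1/4,1/2]$. We use two properties.

- *Nesting.* The convex hull of $Z(R_j,\kappa)$ contains the product of discs of radius $R_j\cos(\pi/q)$. It therefore contains $Z(R_i,\kappa')$ for all $i>j$ and all $\kappa'$.
- *Separation.* Consider two complex numbers of modulus at least $1/4$ on distinct rays whose angles are multiples of $\pi/q$. Their distance is at least $\frac12\sin\frac{\pi}{2q}\ge\frac1{2q}>2r$. Hence distinct points of one set $Z(R_j,\kappa)$ are more than $2r$ apart. So are points with different keys, whatever their layers.

**The instance.** Draw the following objects independently:

- $2n$ keys $\kappa_{j,b}$, indexed by $j\le n$ and $b=\pm1$, uniformly without replacement;
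- uniform signs $b_1,\dots,b_n$;
- uniform inputs $\xi_1,\dots,\xi_n\in\mathcal X=[0,1]$, which are almost surely distinct.

Layer $j$ consists of the centers in $Z_{j,b}=Z(R_j,\kappa_{j,b})$ for both values of $b$. A center $z\in Z_{j,b}$ has the label vector
$$\lambda(z)=(b_1,\dots,b_{j-1},b,0,\dots,0)\in\mathbb R^n .$$
The closed balls of radius $r$ about the centers are disjoint and lie in the interior of the cube.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. Put $\psi(u)=\chi(|u|^2)$, and define
$$f(\theta,\xi_i)=\varepsilon\sum_z\lambda_i(z)\,\psi\Big(\frac{\theta-z}{r}\Big),\qquad f(\theta,x)=0\ \text{ for all other }x .$$

Phase $j$ lasts $\tau$ rounds. Its input is $\xi_j$, and its labels are independent $\pm1$ variables with mean $\varepsilon b_j$. Any leftover rounds continue phase $n$, and we do not count their error. Every $\theta^*\in Z_{n,b_n}$ satisfies $f(\theta^*,\xi_j)=\varepsilon b_j$ for all $j$, so the environment is well specified.

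**Smoothness.** By the chain rule, the derivatives of $\psi$ of orders $0,\dots,k+1$ have operator norm at most a constant $C=C(\alpha)$ that does not depend on $d$. The bumps have disjoint supports, so $\|D^jf\|\le C\varepsilon r^{-j}$ for $j\le k+1$. Consequently,
$$\|D^kf(\theta,x)-D^kf(\theta',x)\|\le C\varepsilon r^{-k}\min\{2,|\theta-\theta'|/r\}\le2C\varepsilon r^{-\alpha}|\theta-\theta'|^{\alpha-k}.$$
Assumption 3.1 thus holds if $2C\varepsilon r^{-\alpha}\le L$. We have $\varepsilon\le\sqrt{n/T}$ and $r\ge1/(25\sqrt n)$, so
$$\varepsilon r^{-\alpha}\le25^\alpha\sqrt{n^{1+\alpha}/T}\le25^\alpha c^{(1+\alpha)/2}L .$$
A small enough $c$ suffices.

**The strong oracle hides deeper layers.** Let $V_i$ be the union of the vertices of the cube and the closed balls of layers $1,\dots,i$. For a given query, let $i$ be the largest index such that $\xi_i$ occurs in it, with $i=0$ if there is none. We claim that the objective attains its minimum over $\Theta$ on $V_i$.

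A point whose queried predictions are all zero is no better than a vertex maximizing $\langle v,\cdot\rangle$. This covers the case $i=0$ and all points outside the balls.

It remains to consider $i\ge1$ and a point $z+u$, where $|u|\le r$ and $z$ is a center in a layer deeper than $i$. By nesting, some $z'\in Z_{i,b_i}$ has $\langle v,z'\rangle\ge\langle v,z\rangle$. The first $i$ labels of $z$ and $z'$ agree, so $z+u$ and $z'+u$ make the same predictions on every queried input. Thus $z'+u\in V_i$ is at least as good, which proves the claim.

Let the oracle return the lexicographically first minimizer in the compact set $V_i$. For $i\ge1$, the set $V_i$ and the restriction of $f$ to it are determined by
$$H_i=\big(\xi_1,\dots,\xi_i;\ (\kappa_{l,b})_{l\le i,\,b=\pm1};\ b_1,\dots,b_{i-1}\big).$$
In particular they do not depend on $b_i$, because layer $i$ contains both signs.

**Evaluations rarely find deeper layers.** Fix a phase $j$, and let $f^{(j)}$ be the model with all deeper bumps removed. It is determined by $H_j$.

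Define an *ideal run*, up to the end of phase $j$, with the same coins and labels as the real run. In it, evaluations are answered using $f^{(j)}$. Optimization queries are answered by the rule above, using $f^{(j)}$ and recognizing only $\xi_1,\dots,\xi_j$. Conditionally on the ideal run and $H_j$, the deeper inputs are uniform, and the deeper keys form a uniform sample of the unused keys.

The two runs agree unless the ideal run queries a deeper input or evaluates at a point in a deeper ball. The first event has probability zero. By separation, an evaluation point is within distance $r$ of $\bigcup_lZ(R_l,\kappa)$ for at most one key $\kappa$. That key belongs to a deeper layer with probability at most
$$\frac{2n-2j}{2^{d'}-2j}\le\frac{2n}{2^{d'}} .$$
The runs therefore differ with probability at most $2nm/2^{d'}\le1/8$.

**Every phase costs a constant.** The sign $b_j$ is independent of $H_j$, the learner's coins and all earlier labels. In the ideal run, a prediction in phase $j$ thus depends on $b_j$ only through at most $\tau$ labels. The Kullback–Leibler divergence between the two laws of these labels is at most
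$$\tau\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac83\tau\varepsilon^2=\frac16 .$$
By Pinsker's inequality [9], their total variation distance is at most $\sqrt{1/12}<1/2$. So $\mathbb P(b_j\hat y_t\le0)\ge1/4$ in the ideal run. In the real run,
$$\mathbb P(b_j\hat y_t\le0)\ge\frac18\qquad\text{for each of the $\tau$ rounds of phase }j.\tag{8}$$
On this event the squared error is at least $\varepsilon^2$. Summing over rounds and phases,
$$\mathbb E\,\mathrm{Est}_T\ge\frac{n\tau\varepsilon^2}8=\frac n{128}\ge\frac c{256}(L^2T)^{1/(1+\alpha)}.\qquad\blacksquare$$

### B.7 Proof of Corollary 6.5

**Upper bound.** Let $\hat y_t(a)$ be the prediction that FTNL would make on the input $(x_t,a)$, and let $b$ maximize it. SquareCB plays each $a\ne b$ with probability
$$p_a=\frac1{A+\gamma(\hat y_t(b)-\hat y_t(a))},$$
and plays $b$ with the remaining probability. It passes the chosen input and the reward to FTNL.

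We recall the argument of [12]. Let $\mu(a)$ be the true means in round $t$, and let $a^*$ be a best action. The conditional expected regret equals
$$\sum_ap_a\big(\hat y_t(b)-\hat y_t(a)\big)+\sum_ap_a\big(\hat y_t(a)-\mu(a)\big)+\big(\mu(a^*)-\hat y_t(a^*)\big)-\big(\hat y_t(b)-\hat y_t(a^*)\big).$$
Write $\mathcal E=\sum_ap_a(\hat y_t(a)-\mu(a))^2$. The first three terms are at most
$$\frac{A-1}\gamma,\qquad\frac1{2\gamma}+\frac{\gamma\mathcal E}2,\qquad\frac1{2\gamma p_{a^*}}+\frac{\gamma\mathcal E}2,$$
respectively. Since $1/p_{a^*}\le A+\gamma(\hat y_t(b)-\hat y_t(a^*))$, the total is at most $2A/\gamma+\gamma\mathcal E$. Summing over rounds gives
$$\mathbb E\,\mathrm{Reg}^{\rm CB}_T\le\frac{2AT}\gamma+\gamma\,\mathbb E\,\mathrm{Est}_T .$$

Given the environment's seed, the data are determined by the actions. There are at most $A^T\le(2T+1)^T$ action sequences, so the proofs of Lemma 6.1 and Theorem 6.3 apply unchanged. With $\delta=1/T$ and $\mathrm{Est}_T\le4T$, we get
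$$\mathbb E\,\mathrm{Est}_T\le(\Psi+6)(L^2T)^{1/(1+\alpha)}+4 .$$
Optimizing $\gamma$ for this bound proves the claim.

**Lower bound.** Take the instance of Appendix B.6 with actions $a\in\{\pm1\}$, model $f(\theta,(x,a))=a\,f(\theta,x)$ and reward $a_ty_t$. The feedback and the oracles are equivalent to those of the regression problem. Hence (8) holds with $a_t$ in place of $\hat y_t$. A wrong action costs $2\varepsilon$, and $\tau\ge T/(2n)$. Therefore
$$\mathbb E\,\mathrm{Reg}_T^{\rm CB}\ge\frac{n\tau\varepsilon}4=\frac{n\sqrt\tau}{16}\ge\frac1{16}\sqrt{\frac{nT}2}\ge c'_\alpha L^{\frac1{1+\alpha}}T^{\frac{2+\alpha}{2+2\alpha}}.\qquad\blacksquare$$
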